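# Bounding Hodge Positional Encodings on Clique Complexes: A Threshold at Three Triangles per Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-level positional encoding Hodge1Lap of Zhou, Wang and Zhang uses the projection onto the kernel of the Hodge 1-Laplacian. On triangle-free graphs with edge-disjoint cycles, the absolute row sums of this projection form an exact 0/1 cycle indicator. We determine how large their mean can be in terms of the first Betti number $\beta$ of the clique complex. First, if every edge lies in at most two triangles, the worst case is $\Theta(\log\beta)$, whatever the size of the graph. Second, three triangles per edge raise the worst case to $\Theta(\sqrt\beta)$, the largest order possible for an orthogonal projection of rank $\beta$. Our examples have bounded degree and $m=O(\beta\log\beta)$ edges, and the lower bound survives every reweighting of the edges. In terms of $m$, the worst case over all graphs lies between $\Omega(\sqrt{m/\log m})$ and $O(\sqrt{m/\log\log m})$. Third, square-root growth also occurs on triangulated 3-manifolds and on $k$-simplices for every $k\ge2$. In particular, the logarithmic bounds for electrical flow localization and linear oblivious routing on graphs fail on 2-complexes by the largest possible power.

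## 1 Introduction

Positional encodings give graph neural networks access to global structure. Zhou, Wang and Zhang [1] extended them from nodes to edges and higher simplices through Hodge Laplacians. Their encoding Hodge1Lap projects edge features onto eigenspaces of the Hodge 1-Laplacian. The main case is the projection $P_1$ onto the kernel, which represents the cycles of the graph.

To support this design, they show that the vector $|P_1|\mathbf 1$ of absolute row sums equals 1 on cycle edges and 0 elsewhere, provided that the graph is triangle-free and its cycles share no edges [1, Appendix C.2.2]. We call this vector the *cycle score*. On any graph, the score of an edge is also the largest output that features in $[-1,1]$ can produce there.

It is natural to ask how far this result extends, and in particular whether a typical score stays small. Without triangles, the localization theorem for electrical flows [2, 3] bounds the mean score by a logarithm of the number of nodes. Triangles, however, are the source of the extra expressive power proved in [1], and the localization theorem does not cover them.

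In summary, we find a threshold. With at most two triangles per edge, the mean score is $O(\log\beta_1)$, where $\beta_1$ is the first Betti number, and this is tight. With three, we construct bounded-degree graphs on which a constant fraction of the edges have score $\Omega(\sqrt{\beta_1})$. This matches the upper bound on the mean that holds for every orthogonal projection. The lower bound on the mean applies to every linear encoding that returns curl-free flows and preserves cohomology classes, so learned edge weights cannot remove it. We then extend the construction to 3-manifolds and higher-order simplices.

## 2 Related work

**Localization and oblivious routing.** Let $\Pi$ be the projection onto the gradient flows of an $n$-node graph. Schild, Rao and Srivastava [2] proved that the entrywise absolute value $|\Pi|$ has spectral norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [3] obtained the optimal $O(\log n)$. Our upper bound allows two triangles per edge and replaces $n$ by $\beta_1$. Its proof uses an obstacle problem, also known as the divisible sandpile [4]. The idea of deriving weak-type estimates from such a problem comes from Ouyang, Spector and Stockdale [5]; see [6] for endpoint estimates on graphs. Räcke [7] gave $O(\log n)$-competitive oblivious routings on all graphs, and a recent preprint [8] shows that a single electrical routing is already optimal.

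**Complexes versus graphs.** Encoding linear equations by 2-cells is classical. Ding, Kyng, Probst Gutenberg and Zhang [9] used such an encoding to show that Laplacian systems of 2-complexes are as hard as general sparse systems. Newman and Rabinovich [10] proved an $\tilde\Omega(n^{1/5})$ distortion bound for a two-dimensional analogue of embedding metrics into $\ell_1$. These are the closest earlier separations that we know. Neither determines the size of the harmonic projection.

**Projection constants and approximation.** Every $r$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt r$ [11]. Trace duality against a matrix with small entries is the standard way to prove matching lower bounds. Our task is to realize such a subspace as the cohomology of a small clique complex. We also use Lindenstrauss's linearization of Lipschitz retractions [12] and Lück's determinant argument [13], which Elek [14] applied to bounded-degree complexes.

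## 3 Preliminary

**Hodge Laplacians.** Let $G$ be a finite simple graph with $m$ edges. Its $k$-simplices are its $(k+1)$-cliques, each with a fixed orientation, and $n_k$ is their number. With boundary matrices $B_k$, the Hodge Laplacian is
$$L_k=B_k^TB_k+B_{k+1}B_{k+1}^T .$$
Let $P_k$ be the orthogonal projection onto $\ker L_k$. Its rank is the real Betti number $\beta_k$ of the clique complex. Edge flows in $\operatorname{im}B_1^T$ are *gradients*, and those in $\ker B_2^T$ are *curl-free*. The Hodge decomposition gives
$$P_1=I-\Pi_{\rm grad}-\Pi_{\rm curl},\tag{1}$$
where the last two matrices project orthogonally onto $\operatorname{im}B_1^T$ and $\operatorname{im}B_2$. The *period* of a flow along a closed path is its signed sum along that path.

**Mean score.** For an $n\times n$ matrix $Q$, put
$$\|Q\|_\Sigma=\sum_{i,j}|Q_{ij}|,\qquad \mu(Q)=\|Q\|_\Sigma/n .$$
Thus $\mu(P_1)$ is the mean cycle score. It does not depend on orientations or on a choice of eigenvectors. Both the $\ell_\infty$ operator norm $\|Q\|_\infty$ and the spectral norm $\|\,|Q|\,\|_2$ are at least $\mu(Q)$. By Cauchy–Schwarz,
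$$\mu(P_k)\le\|P_k\|_F=\sqrt{\beta_k}.\tag{2}$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Faithful encodings.** We call a map $Q:\mathbb R^m\to\mathbb R^m$ *faithful* if all its outputs are curl-free and $Q(z)-z$ is a gradient whenever $z$ is curl-free.

The projection $P_1$ is faithful. So is the harmonic projection for any other inner product on edge flows, that is, the orthogonal projection onto the curl-free flows that are orthogonal to all gradients. For the normalized Hodge 1-Laplacian used in [1], the spectral projector at zero is the transpose of such a projection, and transposition preserves $\mu$.

## 4 Harmonic projection with at most two triangles per edge

This class contains all triangle-free graphs and all graphs whose clique complex is a surface. No degree bound is assumed.

**Theorem 4.1.** *If every edge lies in at most two triangles and $\beta_1\ge1$, then*
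$$\mu(P_1)\le\|\,|P_1|\,\|_2\le 21+20\ln\beta_1 .$$

Under this assumption, $\Pi_{\rm curl}$ can be read from the gradient projection of an auxiliary graph. Hence all three terms in (1) have few large entries. The rank of $P_1$ then limits the number of scales of entries that contribute, which removes the dependence on the size of the graph.

**Theorem 4.2.** *For every integer $g\ge4$, some triangle-free cubic graph has $\beta_1\le2^g+1$ and $\mu(P_1)\ge g/3$.*

This is a routine consequence of high girth. It shows that Theorem 4.1 has the correct order.

## 5 Harmonic projection with three triangles per edge

### 5.1 A tight lower bound

**Theorem 5.1.** *For every $d\ge2$ there is a connected $K_4$-free graph $G_d$ with the following properties.*

1. *Its maximum degree is at most $C$, and every edge lies in at most three triangles.*
2. *It has $\beta_1=4^d+9d+1$ and $d4^d\le m\le Cd4^d$.*
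3. *Every faithful linear map $Q$ satisfies $\mu(Q)\ge c\sqrt{\beta_1}$.*
4. *At least $cm$ edges have cycle score at least $c\sqrt{\beta_1}$.*

Together with (2) and Section 4, this determines the threshold. Among graphs with $\beta_1\le\beta$ and at most $q$ triangles per edge, the supremum of the mean score is, as $\beta\to\infty$,
$$\Theta(\log\beta)\quad\text{for }q\le2,\qquad\qquad\Theta(\sqrt\beta)\quad\text{for }q\ge3 .$$

The graph contains one short cycle for every wire of a fast Hadamard-type transform. Its triangles force the periods of a curl-free flow to be a valid computation of that transform. We choose a periodic transform in which every layer is related to a third of all layers by matrices with entries $\pm2^{-d}$. A trace computation then shows that no projection onto the valid computations is small. A scaffold of squares fills all but $O(d)$ of the independent cycles of the wiring, so the wiring adds little to $\beta_1$.

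Nonlinear encodings face the same obstruction.

**Corollary 5.2.** *On $G_d$, every faithful map, linear or not, has $\ell_\infty$-Lipschitz constant at least $2^d/72$.*

### 5.2 Dependence on the number of edges

Theorem 5.1 gives $\mu(P_1)\ge c\sqrt{m/\log m}$ on $G_d$, while (2) gives $\mu(P_1)\le\sqrt m$ on every graph. The exponent $1/2$ is therefore optimal. Some loss against $\sqrt m$ is nevertheless necessary.

**Theorem 5.3.** *Every graph with $m\ge16$ edges satisfies $\mu(P_1)\le C\sqrt{m/\ln\ln m}$.*

We do not close the gap between $\log m$ and $\log\log m$.

## 6 Harmonic projection on manifolds and higher-order simplices

### 6.1 Manifolds

Theorem 4.1 covers every clique complex that is a surface. The situation changes in dimension three, even when the manifold is prescribed.

**Theorem 6.1.** *Every closed connected orientable 3-manifold with $\beta_1\ge4$ is homeomorphic to the clique complex of a graph with $\mu(P_1)\ge c\sqrt{\beta_1}$.*

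Here the wires become knots, each surrounded by a long stack of tori. We claim no bound on the size or degree of this triangulation.

### 6.2 Higher-order simplices

For $k$-simplices, the analogue of a triangle-free graph is a $K_{k+2}$-free graph. There $\ker L_k=\ker B_k$, and $I-P_k$ is the $k$-dimensional electrical flow projection. Localization fails even in this case.

**Theorem 6.2.** *For all $k,d\ge2$ there is a $K_{k+2}$-free graph with $\beta_k=4^d$ and $n_k\le C2^kd4^d$ on which every linear projection $Q$ onto $\ker L_k$ satisfies $\mu(Q)\ge c\sqrt{\beta_k}$. For $k=2$, the graph is $G_d$.*

A *linear oblivious routing* on a 2-complex is a linear map $A:\operatorname{im}B_2\to\mathbb R^{n_2}$ with $B_2Ab=b$ for all $b$. Its *competitive ratio* is
$$\max_{b\ne0}\ \frac{\|Ab\|_\infty}{\min\{\|y\|_\infty:B_2y=b\}} .$$

**Corollary 6.3.** *Every 2-complex has a linear oblivious routing with ratio at most $1+\sqrt{\beta_2}$. On the clique complex of $G_d$, every such routing has ratio $\Omega(\sqrt{\beta_2})=\Omega(\sqrt{n_2/\log n_2})$.*

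## 7 Conclusions

The cycle score of Hodge1Lap has logarithmic mean with at most two triangles per edge. With three, its mean can reach the largest order permitted by the rank, and no faithful linear replacement avoids this. These results concern the magnitude and sensitivity of the encoding, rather than its ability to distinguish graphs. They are tight up to constants in the Betti number. The exact order in the number of edges remains open.

## Appendix A. Theoretical analysis and proof

### A.1 At most two triangles per edge

Call a matrix *$K$-compressible* if the following holds. For every positive probability vector $\rho$ on its columns and every $t>0$, it can be written as $S+Y$, where each row of $S$ has support of $\rho$-measure at most $1/t$, and $\|Y\|_F^2\le Kt$. The case $t\le1$ is trivial.

**Lemma A.1.** *The gradient projection $\Pi$ of any multigraph, with loops allowed, is 4-compressible.*

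*Proof.* Identifying one node from each component does not change $\Pi$, so assume that the multigraph is connected. Let $b_e$ be the incidence vector of edge $e$, and let $L=\sum_eb_eb_e^T$. Then $\Pi_{ef}=b_e^TL^+b_f$. On vectors of sum zero, use the inner product $\langle a,b\rangle_*=a^TL^+b$.

Fix $\rho$ and $t>1$. Give node $z$ the capacity $\kappa(z)=2t\sum_{f\ni z}\rho_f$. The total capacity lies between $2t$ and $4t$, so the convex set
$$\mathcal C=\{\nu:\mathbf 1^T\nu=1,\ \nu\le\kappa\}$$
is nonempty. Let $\nu_x$ be its nearest point to the unit vector $\delta_x$ in the norm $\|\cdot\|_*$. The Karush–Kuhn–Tucker conditions give
$$L^+(\delta_x-\nu_x)=u_x+c_x\mathbf 1,\qquad u_x\ge0,\qquad \nu_x=\kappa\ \text{ on }\Omega_x:=\operatorname{supp}u_x .$$
Hence $\nu_x=\delta_x-Lu_x$. Outside $\Omega_x$ we have $Lu_x\le0$, so $\nu_x\ge0$ everywhere. It follows that $\kappa(\Omega_x)\le1$. The edges meeting $\Omega_x$ therefore have $\rho$-measure at most $1/(2t)$.

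Let $N$ be the matrix with columns $\nu_x$. For $b_e=\delta_x-\delta_y$, put $a_e=Nb_e=\nu_x-\nu_y$ and
$$S_{ef}=(u_x-u_y)^Tb_f,\qquad Y_{ef}=a_e^TL^+b_f .$$
Then $\Pi=S+Y$, and the rows of $S$ have the required supports. Moreover, $\sum_fY_{ef}^2=\|a_e\|_*^2$.

The nearest-point property gives $\langle\delta_x-\nu_x,\nu_y-\nu_x\rangle_*\le0$. Adding the same inequality with $x$ and $y$ exchanged gives $\|a_e\|_*^2\le\langle a_e,b_e\rangle_*$. Since the columns of $N$ sum to one,
$$\|Y\|_F^2\le\sum_eb_e^TN^TL^+b_e=\operatorname{tr}(N^TL^+L)=\operatorname{tr}N-1\le\sum_x\kappa(x)\le4t.\qquad\square$$

**Lemma A.2.** *If every edge lies in at most two triangles, then $P_1$ is 100-compressible.*

*Proof.* Build a multigraph $H$ with a node $o$ and two nodes $(\sigma,\pm1)$ for each triangle $\sigma$. For each edge $e$ of $G$, add an edge $e^+$ as follows.

- If $e$ lies in triangles $\sigma,\tau$, its head is $(\sigma,B_2[e,\sigma])$ and its tail is $(\tau,-B_2[e,\tau])$.
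- If $e$ lies only in $\sigma$, its head is $(\sigma,B_2[e,\sigma])$ and its tail is $o$.
- If $e$ lies in no triangle, it is a loop at $o$.

Also add the image $e^-$ of $e^+$ under the involution that flips all signs.

This involution commutes with the gradient projection $\Pi_H$. The gradients that are odd under it come from potentials $\varphi(\sigma,\pm1)=\pm\psi(\sigma)$ with $\varphi(o)=0$. They are exactly the vectors $(B_2\psi,-B_2\psi)$. Hence, for either choice of sign,
$$\Pi_{\rm curl}(e,f)=\Pi_H(e^\pm,f^\pm)-\Pi_H(e^\pm,f^\mp).\tag{3}$$

Apply Lemma A.1 to $H$ with parameter $2t$ and weight $\rho_f/2$ on each of $f^\pm$. For one of the two signs, the rows $e^\pm$ of the remainder have total squared norm at most $4t$. Use that sign in (3). The resulting row supports have $\rho$-measure at most $1/t$, and the resulting remainder has squared norm at most $8t$. Thus $\Pi_{\rm curl}$ is 8-compressible.

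The identity is 1-compressible, since fewer than $t$ columns have $\rho_e>1/t$. Now decompose the three terms of (1) with parameters $5t$, $5t/2$ and $5t/2$. The support measures sum to at most $1/t$. The total remainder has norm at most $(\sqrt5+\sqrt{10}+\sqrt{20})\sqrt t<10\sqrt t$. $\square$

**Proof of Theorem 4.1.** Since $|P_1|$ is symmetric and nonnegative, it suffices to bound $w^T|P_1|w$ for positive unit vectors $w$. Draw $e,f$ independently with probabilities $\rho_e=w_e^2$, and set $Z=|P_1(e,f)|/(w_ew_f)$. Then
$$\mathbb EZ=w^T|P_1|w,\qquad \mathbb EZ^2=\beta_1 .$$
Lemma A.2 and Markov's inequality give $\Pr(Z>\lambda)\le1/t+100t/\lambda^2$. With $t=\lambda/10$, this is $20/\lambda$. Therefore
$$\mathbb EZ\le20+\int_{20}^{20\beta_1}\frac{20}{\lambda}\,d\lambda+\frac{\mathbb EZ^2}{20\beta_1}\le21+20\ln\beta_1.\qquad\square$$

**Proof of Theorem 4.2.** By [15], there is a connected cubic graph of girth at least $g$ with $n\le2^{g+1}$ nodes. It has $\beta_1=n/2+1\ge m/3$. Column $e$ of $P_1$ is a circulation with value $P_1(e,e)$ on $e$. It decomposes without cancellation into flows around cycles, so its $\ell_1$ norm is at least $gP_1(e,e)$. Summing over $e$ gives $\|P_1\|_\Sigma\ge g\beta_1\ge gm/3$. $\square$

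### A.2 Three triangles per edge

#### A.2.1 A subspace with no small projection

Let
$$T=\frac12\begin{pmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}.$$
This matrix is orthogonal and satisfies $T+T^T=-I$. Hence $T^2=T^T$ and $T^3=I$. In particular, both $T$ and $T^2$ have all entries $\pm\frac12$.

For $d\ge1$, index $\mathbb R^{4^d}$ by words of length $d$ over $[4]=\{1,2,3,4\}$. Define the orthogonal map
$$(Fx)(wb)=\sum_{a\in[4]}T_{ba}\,x(aw),\qquad w\in[4]^{d-1},\ b\in[4].$$
It sends $v_1\otimes\cdots\otimes v_d$ to $v_2\otimes\cdots\otimes v_d\otimes Tv_1$, so $F^{3d}=I$. For $d\le s\le2d$, the map $F^s$ permutes the factors and applies $T$ or $T^2$ to each. All its entries are therefore $\pm2^{-d}$.

Put $\mathcal I=\mathbb Z_{3d}\times[4]^d$ and
$$W=\{(x_j)_{j\in\mathbb Z_{3d}}\in\mathbb R^{\mathcal I}:\ x_{j+1}=Fx_j\text{ for all }j\}.$$
Then $\dim W=4^d$.

**Lemma A.3.** *Every linear projection $A$ of $\mathbb R^{\mathcal I}$ onto $W$ satisfies $\|A\|_\Sigma\ge(d+1)8^d$.*

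*Proof.* Define
$$(Mx)_j=\frac1{d+1}\sum_{s=d}^{2d}F^sx_{j-s}.$$
The shifts $s$ are distinct modulo $3d$, so every entry of $M$ has absolute value at most $2^{-d}/(d+1)$. Since $M$ fixes $W$ pointwise, $MA=A$. Thus
$$4^d=\operatorname{tr}A=\operatorname{tr}(MA)\le\frac{2^{-d}}{d+1}\|A\|_\Sigma.\qquad\square$$

We use the lemma in the following form. If a product $RQJ$ is a projection onto $W$, then
$$(d+1)8^d\le\sum_{e,f}\|R_{\cdot e}\|_1\,|Q_{ef}|\,\|J_{f\cdot}\|_1 .\tag{4}$$

#### A.2.2 Construction of $G_d$

**Step 1: the scaffold.** Define a square complex $\Gamma$. Its vertices are the pairs $(j,w)$, where $j\in\mathbb Z_{3d}$ and $w$ is a word of length at most $d$. If $w$ is nonempty, join $(j,w)$ to
$$(j,\ w\text{ without its last letter})\quad\text{and}\quad(j+1,\ w\text{ without its first letter}).$$
For every vertex $(j,awb)$ with $a,b\in[4]$, fill the square
$$(j,awb),\quad(j,aw),\quad(j+1,w),\quad(j+1,wb).$$
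There are $O(d4^d)$ cells, and the degrees are at most 10.

A vertex of maximal word length, if that length is at least two, meets exactly two edges and one square. These cells can be collapsed away together with the vertex. Repeating this leaves the connected graph on words of length at most one, which has $15d$ vertices and $24d$ edges. Hence $\beta_1(\Gamma)=9d+1$ and $\beta_2(\Gamma)=0$.

**Step 2: the equations.** Attach an oriented loop $\gamma_v$ at every vertex $v\in\mathcal I$. Fix $v=(j+1,wb)\in\mathcal I$. The vertex $(j+1,w)$ is adjacent to $v$ and to the four vertices $(j,aw)$. For each of these five vertices $u$, let $\lambda_u$ be the path that goes from $(j+1,w)$ to $u$, around $\gamma_u$, and back. Attach an 18-gon $D_v$ along
$$\lambda_v^2\prod_{a=1}^4\lambda_{(j,aw)}^{-2T_{ba}} .$$
Do this for every $v$, and call the result $X$. In cellular chains,
$$\partial D_v=2\gamma_v-2\sum_aT_{ba}\gamma_{(j,aw)} .$$

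The chain complex of $X$ is thus the direct sum of that of $\Gamma$ and the part spanned by the cells $D_v$ and $\gamma_v$. A cochain on the loops is a cocycle exactly when its values lie in $W$, and coboundaries vanish on the loops. A chain $\sum_vy_vD_v$ is a cycle exactly when $y_j=F^Ty_{j+1}$ for all $j$, which means $y\in W$. Consequently
$$\beta_1(X)=4^d+9d+1,\qquad\beta_2(X)=4^d .$$

**Step 3: three cells per edge.** Each edge $e$ of $X$ is traversed $r$ times by the boundaries of 2-cells, where $1\le r\le9$. Replace it by parallel copies $e_1,\dots,e_r$, and let the $i$-th traversal use $e_i$. For $i<r$, attach a bigon with boundary $e_{i+1}-e_i$. Call the result $X'$. Collapsing the bigons is a homotopy equivalence $X'\to X$. Every edge of $X'$ is traversed at most three times.

**Step 4: the graph.** Subdivide $X'$ barycentrically twice, and let $G_d$ be the resulting 1-skeleton. The first subdivision is a regular cell complex, since each of its triangles has vertices of three different types. The second is therefore the order complex of a face poset. An order complex is the clique complex of its 1-skeleton. This one has dimension two, so $G_d$ is $K_4$-free.

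An edge of $G_d$ inside an edge of $X'$ lies in at most three triangles, and every other edge lies in two. All cells of $X'$ have bounded size, and each vertex meets boundedly many of them. Thus $G_d$ has bounded degree, and its numbers of edges and triangles both lie between $d4^d$ and $Cd4^d$. It is connected because $\Gamma$ is.

#### A.2.3 The lower bounds

**Proof of Theorem 5.1.** Parts 1 and 2 were shown above. For part 3, we construct the maps $R$ and $J$ in (4).

For an edge flow $z$, let $(Rz)_v$ be its period along the first copy of $\gamma_v$, which consists of four edges. Every column of $R$ has $\ell_1$ norm at most 1. The map $R$ annihilates gradients. By Steps 2 and 3, it sends curl-free flows into $W$.

For $x\in\mathbb R^{\mathcal I}$, define the flow $Jx$ in two stages.

- Give the value $x_v/4$ to each quarter of each copy of $\gamma_v$, in the direction of the loop. Give the value 0 to the quarters of all other edges of $X'$.
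- View each 2-cell of $X'$, before gluing, as a triangulated disc. Define a potential on its boundary vertices by taking partial sums of these values from a fixed corner. Set the potential to 0 at interior vertices. Give each non-boundary edge the difference of the potential at its ends.

The map $J$ is linear, and $RJ=I$. Each disc traverses at most six loops, so $\|Jx\|_\infty\le6\|x\|_\infty$. Equivalently, every row of $J$ has $\ell_1$ norm at most 6. If $x\in W$, the boundary values of every disc sum to zero. Then $Jx$ is a gradient on each disc, and so it is curl-free.

Now let $Q$ be linear and faithful. The range of $RQJ$ lies in $W$, and for $x\in W$ we have $RQJx=RJx=x$. By (4),
$$\mu(Q)\ge\frac{(d+1)8^d}{6m}\ge c\,2^d .$$
Since $\beta_1\le3\cdot4^d$, this proves part 3.

For part 4, the score $s_e$ of edge $e$ satisfies $s_e^2\le mP_1(e,e)$ by Cauchy–Schwarz. So the mean of $s_e^2$ is at most $\beta_1$, while the mean of $s_e$ is at least $c\sqrt{\beta_1}$. By the Paley–Zygmund inequality, at least a $c^2/4$ fraction of the edges have $s_e\ge\frac c2\sqrt{\beta_1}$. $\square$

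**Proof of Corollary 5.2.** We use the averaging argument of [12]. Let $Q$ be faithful with Lipschitz constant $\Lambda$. Since $\|R\|_\infty=4$ and $\|J\|_\infty\le6$, the map $f=R\circ Q\circ J$ is a $24\Lambda$-Lipschitz retraction onto $W$. Convolve $f$ with a smooth compactly supported probability density. The result $g$ is smooth, takes values in $W$, is $24\Lambda$-Lipschitz, and stays within a bounded distance of $f$.

Fix a basis $(w_i)$ of $W$. Let $A_h$ be the average of the Jacobian of $g$ over $\{\sum_it_iw_i:0\le t_i\le h\}$. Its range lies in $W$, and $\|A_h\|_\infty\le24\Lambda$. Integrating in $t_i$ gives $A_hw_i=w_i+O(1/h)$. Any limit point $A$ as $h\to\infty$ is therefore a projection onto $W$. By Lemma A.3,
$$24\Lambda\ge\mu(A)\ge\frac{(d+1)8^d}{3d4^d}\ge\frac{2^d}3.\qquad\square$$

#### A.2.4 The upper bound for all graphs

**Proof of Theorem 5.3.** By (2), we may assume that $m$ is large. Put $D=\lfloor(\ln m)^{1/4}\rfloor$. Let $B$ consist of at most $m$ columns of $B_2$ that span $\operatorname{im}B_2$. At most $3m/D$ rows of $B$ have more than $D$ nonzero entries. Set these rows to zero to obtain $B'$, and let $\Pi'$ project orthogonally onto $\operatorname{im}B'$.

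Adding the coordinate vectors of the altered rows to $\operatorname{im}B$ or to $\operatorname{im}B'$ gives the same space. Both images have codimension at most $3m/D$ in it, so
$$\|\Pi_{\rm curl}-\Pi'\|_F\le2\sqrt{3m/D}.$$

The matrix $A=B'B'^T$ is integral and positive semidefinite, with $\operatorname{tr}A\le3m$ and $\|A\|_2\le3D$. As in [13], the product of its nonzero eigenvalues is a positive integer. The logarithms of the eigenvalues above 1 sum to at most $3m$. Hence at most $3m/\ln D$ eigenvalues lie in $(0,1/D)$. For $S=I-(I-A/(3D))^{3D^3}$, it follows that
$$\|\Pi'-S\|_F^2\le\frac{3m}{\ln D}+me^{-2D}.$$
Each row of $S$ has at most $1+(3D)^{3D^3}\le\sqrt m$ nonzero entries.

Apply Lemma A.1 to $\Pi_{\rm grad}$ with uniform $\rho$ and $t=\sqrt m$. By (1), $P_1$ is then within Frobenius distance $\eta=C\sqrt{m/\ln\ln m}$ of a matrix with at most $3m^{3/2}$ nonzero entries. Cauchy–Schwarz on these positions and on their complement gives
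$$\|P_1\|_\Sigma\le\sqrt{3m^{3/2}}\,\|P_1\|_F+m\eta\le m\big(\sqrt3\,m^{1/4}+\eta\big).\qquad\square$$

### A.3 Manifolds and higher-order simplices

**Proof of Theorem 6.1.** Let $\mathcal M$ be the manifold, with a piecewise linear structure. Put $d=\lfloor\log_4\beta_1\rfloor$, so that $2^d\ge\frac12\sqrt{\beta_1}$.

*Knots.* The space $W$ is rational and has dimension at most $\beta_1$. So there is a linear surjection $\phi:H^1(\mathcal M;\mathbb R)\to W$ defined over $\mathbb Q$. After scaling $\phi$, each coordinate $\phi_v$ is evaluation on an integral homology class. Represent these classes by disjoint knots, with disjoint solid torus neighborhoods.

*Triangulation.* Let $\mathcal T$ be the standard triangulated $3\times3$ torus. Fix a cocycle $\alpha$ on it with $\|\alpha\|_\infty\le1$ and with periods 0 and 1 on the two coordinate circles. Identify the boundary of each solid torus with $\mathcal T$, so that these circles are a meridian and a longitude, respectively.

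Any piecewise linear triangulation of the boundary of a compact piecewise linear manifold extends to the whole manifold [16]. Use this to triangulate the solid tori and their exterior. Between each solid torus and the exterior, insert a *neck* $\mathcal T\times[0,h]$ with $h$ layers and the staircase triangulation, for which the projection to $\mathcal T$ is simplicial. This gives a triangulation $\mathcal M_h$ of $\mathcal M$.

Let $G$ be the 1-skeleton of the barycentric subdivision of $\mathcal M_h$. Its clique complex is that subdivision. It has at most $Ch\,d4^d$ edges in the necks, and a number $m_0$ of other edges that does not depend on $h$.

*The map $R$.* Let $(Rz)_v$ be the average period of $z$ along the longitudes at heights $1,\dots,h$ in neck $v$. The columns of $R$ have $\ell_1$ norm at most $1/h$. For curl-free $z$ we have $Rz=\phi([z])\in W$.

*The map $J$.* For $x\in W$, choose a cocycle $z_x$ on $\mathcal M_1$, linearly in $x$, with $\phi([z_x])=x$. On neck $v$ it has the same periods as the pullback of $x_v\alpha$, because the meridian bounds a disc. The necks are disjoint, so after subtracting a gradient we may assume that $z_x$ equals this pullback on every neck. Extend $x\mapsto z_x$ linearly to $\mathbb R^{\mathcal I}$ in any way.

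For $x\in\mathbb R^{\mathcal I}$, take the cochain on $\mathcal M_h$ that equals the pullback of $x_v\alpha$ on neck $v$ and equals $z_x$ on all other edges. Pull it back to $G$ along a simplicial map that sends each barycenter to a vertex of its simplex. Call the result $Jx$. For $x\in W$, it is curl-free and $RJx=x$. The rows of $J$ have $\ell_1$ norm at most 1 at neck edges. At the other edges they are bounded by a number $C_0$ that does not depend on $h$.

*Conclusion.* The product $RP_1J$ is a projection onto $W$. Every column of $P_1$ has $\ell_1$ norm at most $\sqrt m$, so (4) gives
$$h(d+1)8^d\le\|P_1\|_\Sigma+C_0m_0\sqrt m .$$
Since $m\le Ch\,d4^d+m_0$, the last term is $o(h)$ as $h\to\infty$. For large $h$ we obtain $\mu(P_1)\ge c2^d$. $\square$

**Proof of Theorem 6.2.** First let $k=2$ and take $G_d$, which has $\beta_2=4^d$. Orient the triangles in each 2-cell of $X'$ consistently with that cell. Every 2-cycle is then constant on each cell.

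Let $(Rz)_v$ be the coefficient of $z$ on one fixed triangle of $D_v$. The columns of $R$ have $\ell_1$ norm at most 1. By Steps 2 and 3, $R$ sends $\ker B_2$ into $W$.

For $y\in\mathbb R^{\mathcal I}$, let $Jy$ equal $y_v$ on $D_v$ and 0 on the squares. For an edge $e$ of $X$ with copies $e_1,\dots,e_r$, let $a_i$ be the coefficient of $e_i$ in $\partial\sum_vy_vD_v$. Give the bigon with boundary $e_{i+1}-e_i$ the value $a_1+\dots+a_i$.

The boundary of $Jy$ then vanishes on $e_1,\dots,e_{r-1}$ and equals $a_1+\dots+a_r$ on $e_r$. This sum is the coefficient of $e$ in the corresponding boundary in $X$, so it is zero for $y\in W$. Hence $J(W)\subseteq\ker B_2$. Also $RJ=I$, and the rows of $J$ have $\ell_1$ norm at most 9.

If $Q$ projects onto $\ker L_2=\ker B_2$, then $RQJ$ projects onto $W$. By (4), $\|Q\|_\Sigma\ge(d+1)8^d/9$, and so $\mu(Q)\ge c2^d$.

For $k>2$, repeat the following operation $k-2$ times: add two nonadjacent nodes $p,p'$ and join both to all existing nodes. Each operation raises the dimension by one and doubles the number of top simplices. A top chain $z*p+z'*p'$ is a cycle exactly when $z'=-z$ and $z$ is a cycle. With $q=2^{k-2}$, the final graph is therefore $K_{k+2}$-free and satisfies
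$$n_k=q\,n_2(G_d),\qquad\ker B_k=\ker B_2(G_d)\otimes\varepsilon$$
for a fixed $\varepsilon\in\{\pm1\}^q$. Apply (4) with $J\otimes\varepsilon$ and $R\otimes\varepsilon^T/q$. This gives $\|Q\|_\Sigma\ge q(d+1)8^d/9$, and again $\mu(Q)\ge c2^d$. $\square$

**Proof of Corollary 6.3.** The competitive ratio of $A$ equals $\|AB_2\|_\infty$. The matrix $Q=I-AB_2$ is a projection onto $\ker B_2$. Conversely, every such projection defines a routing by $A(B_2y)=y-Qy$. By [11], some projection has $\|Q\|_\infty\le\sqrt{\beta_2}$, which gives the upper bound. On $G_d$, Theorem 6.2 gives
$$\|AB_2\|_\infty\ge\mu(Q)-1\ge c\sqrt{\beta_2}-1 .$$
Finally, $n_2=\Theta(d4^d)$ and $\beta_2=4^d$, so $\beta_2=\Theta(n_2/\log n_2)$. $\square$
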